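# EFFICIENCY OF ADAPTIVE CLASSIFICATION PROCEDURES WITH A FINITE OR SMOOTH NUISANCE PARAMETER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rukhin's pairwise condition decides whether a classification rule can have the error exponent of the Bayes rule that knows a finite-valued nuisance parameter. We study the ratio of the two error probabilities themselves, for mutually absolutely continuous distributions. For a finite nuisance set, the same condition is shown to be equivalent to boundedness of the minimax ratio. For equal priors we find a necessary and sufficient condition for this ratio to tend to one. In the nonlattice case, under the pairwise condition, its limit is the value of an explicit convex program.

For a smooth finite-dimensional nuisance parameter satisfying the pairwise condition, we obtain a local minimax bound for the ratio, in determinant form, at regular nonlattice points. A modified Bayes rule attains it when the condition is strict and a certain covariance matrix is nonsingular. For two equiprobable classes and a smooth connected nuisance set, the ratio can tend to one everywhere if and only if the Bayes rule does not depend on the nuisance parameter.

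Key words: Adaptive classification, competitive minimax ratio, Chernoff information, exact large deviations, local asymptotic minimax bound.

## 1. INTRODUCTION

Suppose that a random sample $\underline x=(x_1,\dots,x_n)$ is drawn from one of the distributions $P_1^\alpha,\dots,P_m^\alpha$. The class $i$, which has prior probability $\pi_i>0$, is to be identified, and $\alpha\in\mathcal A$ is an unknown nuisance parameter. Throughout, $P_i^\alpha$ has a positive density $f_i(x,\alpha)$ with respect to a $\sigma$-finite measure $\mu$, and $P_i^\alpha\ne P_k^\alpha$ for $i\neq k$. A procedure $\delta$ is a sequence of possibly randomized rules, with error probability

$$P_e^\alpha(\delta)=\sum_i\pi_iP_i^\alpha(\delta(\underline x)\ne i).$$

Let $e_n(\alpha)$ be the error probability of the Bayes rule for known $\alpha$. Then $e_n(\alpha)^{1/n}\to e^{-c(\alpha)}$ (Chernoff 1952, Krafft and Puri 1974), where

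$$c(\alpha)=-\max_{i\ne k}\min_{0\le s\le1}\log\int f_i^{1-s}(x,\alpha)f_k^s(x,\alpha)\,d\mu\in(0,\infty).$$

The cost of not knowing $\alpha$ is measured by

$$r_n(\delta,\alpha)=P_e^\alpha(\delta)/e_n(\alpha),\qquad R_n=\inf_\delta\sup_\alpha r_n(\delta,\alpha).$$

A procedure is *adaptive* if $r_n(\delta,\alpha)^{1/n}\to1$ for all $\alpha$. We call it *efficient* if $r_n(\delta,\alpha)\to1$ for all $\alpha$.

Rukhin (1982, 1983) studied adaptation for finite $\mathcal A$. The main theorem of the latter paper characterizes it by a pairwise condition, (2.1) below. Liese and Miescke (1999) gave adaptation criteria for general sequences of experiments. Feder and Merhav (2002) proposed $R_n$ as a criterion for composite hypotheses and investigated its exponential rate. Worst-case exponents were studied by Li, Liu and Ying (2018) for the separate families of Cox (1961), and by Mosonyi, Szilágyi and Weiner (2022) for more general hypotheses. Exponents do not distinguish a ratio tending to one from a ratio growing like a power of $n$. For this reason Bell and Kochman (2020) assessed universal tests in a different regime, where the errors do not vanish.

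Finer approximations for simple hypotheses go back to Bahadur and Ranga Rao (1960); see Cheng and Liu (2026) for several simple hypotheses. Borovkov and Mogul'skii (1992) develop large deviation theory for tests, and determinant corrections to Gaussian tail probabilities appear in Breitung (1984). We know of no earlier determination of the best limiting value of $r_n$ in the present setting.

In this paper Rukhin's theorem is sharpened from the $n$th root of the ratio to the ratio itself. Theorem 1 treats finite $\mathcal A$ under his assumptions. It characterizes boundedness of $R_n$, characterizes efficiency for equal priors, and evaluates $\lim R_n$ in the nonlattice case when (2.1) holds. Theorems 2 and 3 concern a smooth nuisance parameter. They give a lower bound at regular nonlattice points, and show that it is attained under a strict and nondegenerate form of (2.1). Theorem 4 shows that, for two equiprobable classes and a smooth connected nuisance set, efficiency is possible only in the trivial case.

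The modified likelihoods and the two rules of Theorem 3 are Rukhin's. The proofs use the change of measure of Bahadur and Ranga Rao and a local Bayes argument in the manner of Hájek (1972). Auxiliary results are proved in the Appendix.

## 2. CONDITIONS FOR THE EXISTENCE OF EFFICIENT PROCEDURES

Put $\tilde f_i(x,\alpha)=e^{c(\alpha)}f_i(x,\alpha)$, $\tilde p_i(\alpha)=\prod_{j=1}^n\tilde f_i(x_j,\alpha)$ and

$$D_{ik}(\alpha,\beta)=\min_{0\le s\le1}\log\int\tilde f_i^{1-s}(x,\alpha)\tilde f_k^s(x,\beta)\,d\mu .$$

Rukhin (1983, Theorems 1 and $1^1$) proved that, for finite $\mathcal A$, an adaptive procedure exists if and only if

$$D_{ik}(\alpha,\beta)\le0\quad\text{for all } i\ne k\text{ and all }\alpha,\beta. \tag{2.1}$$

By restriction to two-point subsets, (2.1) is necessary for every $\mathcal A$. We call it *strict* if the inequality is strict whenever $\alpha\ne\beta$.

A pair $(i,\alpha)$ is a *state*. States $(i,\alpha)$ and $(k,\beta)$ with $i\neq k$ form a *contact* if $D_{ik}(\alpha,\beta)=0$. The function being minimized is positive at $s=0$ and $s=1$, so the minimizer $s$ is interior. Hence $q=\tilde f_i^{1-s}(\cdot,\alpha)\tilde f_k^s(\cdot,\beta)$ is the density of a probability distribution $Q$, the *contact distribution*. With $L=\log[\tilde f_k(\cdot,\beta)/\tilde f_i(\cdot,\alpha)]$,

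$$\tilde f_i(\cdot,\alpha)=qe^{-sL},\qquad \tilde f_k(\cdot,\beta)=qe^{(1-s)L},\qquad E_QL=0. \tag{2.2}$$

Under $Q$ the variable $L$ has exponential moments near zero. Its variance $\sigma^2$ is positive because $\int\tilde f_i\,d\mu>1$, and so $s$ is unique. The contact is *nonlattice* if $L$ is not concentrated on an arithmetic progression. We write $S_n=\sum_jL(x_j)$, and use $Q$ also for its $n$-fold product.

A pair of classes $\{i,k\}$ is *hardest* at $\alpha$ if $D_{ik}(\alpha,\alpha)=0$. The point $\alpha$ is *nonlattice* if all these contacts are. Define

$$\kappa_{ik}=\frac{\pi_i^{1-s}\pi_k^s}{s(1-s)\sigma},\qquad\kappa(\alpha)=\sum\kappa_{ik},$$

the sum being over unordered hardest pairs. At a nonlattice point, $e_n(\alpha)\sim\kappa(\alpha)e^{-nc(\alpha)}/\sqrt{2\pi n}$ by Lemma 4. Below, $C$ and $\omega$ denote positive constants independent of $n$.

Suppose first that $\mathcal A$ is finite and (2.1) holds. By Lemma 1, the contacts with a given distribution $Q$ involve exactly two classes, $i=i(Q)$ and $k=k(Q)$. Let $\mathcal I_Q$ and $\mathcal K_Q$ be the sets of nuisance values occurring in these contacts with classes $i$ and $k$ respectively. The same lemma gives a statistic $T_Q$, with mean zero and variance one under $Q$, and positive numbers $a_{Q\alpha},b_{Q\beta}$ such that

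$$\tilde f_i(\cdot,\alpha)=qe^{-a_{Q\alpha}T_Q}\quad(\alpha\in\mathcal I_Q),\qquad\tilde f_k(\cdot,\beta)=qe^{b_{Q\beta}T_Q}\quad(\beta\in\mathcal K_Q).$$

For a real vector $t=(t_Q)$ put

$$G_\alpha(t)=\sum_{Q:\,\alpha\in\mathcal I_Q}\pi_{i(Q)}\frac{e^{-a_{Q\alpha}t_Q}}{a_{Q\alpha}}+\sum_{Q:\,\alpha\in\mathcal K_Q}\pi_{k(Q)}\frac{e^{b_{Q\alpha}t_Q}}{b_{Q\alpha}}.$$

**Theorem 1.** Let $\mathcal A$ be finite.

(a) $R_n$ is bounded if and only if (2.1) holds.

(b) If an efficient procedure exists, then (2.1) holds and $\mathcal I_Q=\mathcal K_Q$ for every contact distribution $Q$. For equal priors these conditions are also sufficient. For arbitrary priors it is sufficient that (2.1) be strict. Under either sufficient condition, $R_n-1$ is exponentially small.

(c) If (2.1) holds and all contacts are nonlattice, then

$$\lim_{n\to\infty} R_n=\min_t\max_\alpha G_\alpha(t)/\kappa(\alpha).$$

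**Proof.** If $R_n$ is bounded, an adaptive procedure exists, and (2.1) follows from Rukhin's theorem. Assume (2.1) from now on. Write $S_Q=\sum_jT_Q(x_j)$, and omit the indices of $a$ and $b$.

Given $t$, compare every two states of different classes. If they form a contact with distribution $Q$, the state of class $i(Q)$ wins when $S_Q\le t_Q$, and the other state wins otherwise. If they do not form a contact, a state wins when its value of $\tilde p$ is strictly larger. At most one class has a state that wins all its comparisons. Let $\delta_t$ select this class, or class 1 if there is none.

By Markov's inequality, the true state $(i,\alpha)$ fails to win a noncontact comparison with $(k,\beta)$ with probability at most $e^{-nc(\alpha)+nD_{ik}(\alpha,\beta)}$. Therefore

$$e^{nc(\alpha)}P_e^\alpha(\delta_t)\le\sum_{Q:\,\alpha\in\mathcal I_Q}\pi_iE_Q[e^{-aS_Q};S_Q>t_Q]+\sum_{Q:\,\alpha\in\mathcal K_Q}\pi_kE_Q[e^{bS_Q};S_Q\le t_Q]+O(e^{-\omega n}). \tag{2.3}$$

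The right side is $O(n^{-1/2})$ by Lemma 2(a). Lemma 4(a) now gives (a).

Consider the sufficient conditions in (b). With equal priors take $t=0$. If (2.1) is strict, Lemma 1 shows that $\mathcal I_Q=\mathcal K_Q$ is a single point, and we choose $t_Q$ to solve $\pi_ie^{-at_Q}=\pi_ke^{bt_Q}$. In both cases the two sums in (2.3) add up to the sum in Lemma 4(a). Thus $r_n(\delta_t,\alpha)-1$ is exponentially small.

For necessity, let $\delta$ be efficient and suppose, by symmetry, that $\alpha\in\mathcal I_Q\setminus\mathcal K_Q$. Then $Q$ is not the contact distribution of a hardest pair at $\alpha$. Use the disjoint events $\Omega_Q$ introduced before (A.1). The events belonging to the hardest pairs at $\alpha$ already contribute $e^{nc(\alpha)}e_n(\alpha)-O(e^{-\omega n})$ to $e^{nc(\alpha)}P_e^\alpha(\delta)$, by (A.1) and Lemma 4(a). Efficiency therefore forces

$$E_Q[e^{-aS_Q};\ \delta\ne i,\ \Omega_Q]=o(n^{-1/2}).$$

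Lemma 2(a) then gives $Q(\delta=i,\ y\le S_Q\le y+h_0)\ge(1-o(1))n^{-1/2}$ for each fixed $y$. For $\beta\in\mathcal K_Q$ we obtain

$$\liminf\sqrt n\,e^{nc(\beta)}P_e^\beta(\delta)\ge\pi_ke^{by}.$$

Since $y$ is arbitrary, $r_n(\delta,\beta)\to\infty$, a contradiction.

In (c), inequality (2.3) and Lemma 2(b) give $\limsup R_n\le\max_\alpha G_\alpha(t)/\kappa(\alpha)$ for every $t$. For the opposite bound take a probability vector $w$, and put $v_\alpha=w_\alpha/\kappa(\alpha)$ and

$$g_Q(y)=\min\Big\{\pi_i\sum_{\alpha\in\mathcal I_Q}v_\alpha e^{-a_{Q\alpha}y},\ \pi_k\sum_{\beta\in\mathcal K_Q}v_\beta e^{b_{Q\beta}y}\Big\}.$$

Apply (A.1) with $M_j=\pi_j\sum_\alpha v_\alpha\tilde p_j(\alpha)$. Since $g_Q$ is bounded, every $\delta$ satisfies

$$\sum_\alpha v_\alpha e^{nc(\alpha)}P_e^\alpha(\delta)\ge\sum_QE_Q\,g_Q(S_Q)-O(e^{-\omega n}).$$

The first expression in the minimum is nonincreasing and the second is nondecreasing. Hence Lemmas 2(b) and 4(a) yield

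$$\liminf R_n\ge\sum_Q\int g_Q(y)\,dy=\inf_t\sum_\alpha w_\alpha G_\alpha(t)/\kappa(\alpha).$$

The last sum is convex and continuous in $t$, and linear in $w$ on a compact simplex. So the maximum over $w$ and the infimum over $t$ may be interchanged (Sion 1958). The infimum is attained because $\max_\alpha G_\alpha(t)\to\infty$ as $|t|\to\infty$. ∎

We turn to a continuous nuisance parameter.

**Condition S.** $\mathcal A$ is a $d$-dimensional smooth manifold, for example an open subset of $\mathbb R^d$. Each $\log f_i(x,\cdot)$ is twice continuously differentiable. Every $\alpha$ has a coordinate neighborhood on which the first and second derivatives of all the $\log f_i(x,\cdot)$ are bounded in norm by a function $H(x)$ satisfying $\int e^{\eta H}\sum_if_i(x,\alpha)\,d\mu<\infty$ for some $\eta>0$.

Under S we have $f_i(x,\beta)\le f_i(x,\alpha)e^{\eta H(x)}$ for $\beta$ near $\alpha$. By dominated convergence, $c$, $D_{ik}$ and $r_n(\delta,\cdot)$ are continuous. Call $\alpha$ *regular* if the set of hardest pairs is constant near $\alpha$. For $m=2$ every point is regular.

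Let $\{i,k\}$ be hardest at a regular point $\alpha$. For $j=i,k$, let $U_j$ be the residual of the score $\partial\log f_j/\partial\alpha$ after linear regression on $1$ and $L$ under $Q$. Put

$$\Sigma_j=E_QU_jU_j',\quad B=E_QU_iU_k',\quad J_i=(1-s)\Sigma_i+sB,\quad J_k=s\Sigma_k+(1-s)B.$$

Under (2.1), $B$ is symmetric and nonnegative definite (Lemma 5). Define

$$\gamma_{ik}(\varepsilon)=\left[\frac{\det(J_i+\varepsilon I)^{s}\det(J_k+\varepsilon I)^{1-s}}{\det(B+\varepsilon I)}\right]^{1/2},\qquad\gamma_{ik}=\lim_{\varepsilon\downarrow0}\gamma_{ik}(\varepsilon),$$

$$\Gamma(\alpha)=\sum\kappa_{ik}\gamma_{ik}\big/\kappa(\alpha).$$

By Lemma 5, $1\le\gamma_{ik}\le\infty$, and $\gamma_{ik}=1$ exactly when $U_i=U_k$. If $B$ is nonsingular one simply sets $\varepsilon=0$. We write $V_{jn}=n^{-1/2}\sum_lU_j(x_l)$ and $V_n=(V_{in},V_{kn})$. The vector $V=(V_i,V_k)$ is centered normal with the covariance of $(U_i,U_k)$.

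**Theorem 2.** Assume S and (2.1), and let $\delta$ be any procedure. If $\alpha$ is regular and nonlattice, and the measurable set $\mathcal E$ has Lebesgue density one at $\alpha$, then

$$\liminf_{n\to\infty}\ \sup_{\beta\in\mathcal E}r_n(\delta,\beta)\ge\Gamma(\alpha). \tag{2.4}$$

Consequently $\limsup_n r_n(\delta,\alpha)\ge\Gamma(\alpha)$ at almost every regular nonlattice point.

**Proof.** Fix $\varepsilon,K>0$, and let $\varphi$ be the $N(0,\varepsilon^{-1}I)$ density. Let $\nu_n$ have density $\varphi$ on $\{|h|\le K,\ \alpha+h/\sqrt n\in\mathcal E\}$ and zero elsewhere. Put

$$N_{jn}=\int\frac{\tilde p_j(\alpha+h/\sqrt n)}{\tilde p_j(\alpha)}\,\nu_n(dh).$$

The mass of $\nu_n$ is at most one. So (A.1) and (2.2) give

$$\sup_\beta e^{nc(\beta)}P_e^\beta(\delta)\ge\sum_{\{i,k\}}E_Q\big[\min\{\pi_ie^{-sS_n}N_{in},\ \pi_ke^{(1-s)S_n}N_{kn}\};\ \Omega_Q\big]. \tag{2.5}$$

Here $\beta$ ranges over the points of $\mathcal E$ within $K/\sqrt n$ of $\alpha$. The sum is over hardest pairs, whose contact distributions are distinct by Lemma 1.

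Set

$$N_j^K(v)=\int_{|h|\le K}e^{h'v-h'J_jh/2}\varphi(h)\,dh.$$

Fix $K'$ and $\zeta>0$. By Lemma 5(b) and the density assumption, $N_{jn}\ge e^{-\zeta}N_j^K(V_{jn})$ on $\{|S_n|\le K',|V_n|\le K'\}$ for large $n$, outside an event of exponentially small $Q$-probability. Apply Lemma 2(b) on this set, and then let $\zeta\to0$ and $K'\to\infty$. Since

$$\int\min\{ye^{-st},ze^{(1-s)t}\}\,dt=\frac{y^{1-s}z^s}{s(1-s)}\qquad(y,z>0), \tag{2.6}$$

the lower limit of $\sqrt{2\pi n}$ times a summand in (2.5) is at least

$$\kappa_{ik}\,E\big[N_i^K(V_i)^{1-s}N_k^K(V_k)^s\big].$$

As $K\to\infty$, $N_j^K(v)$ increases to

$$\varepsilon^{d/2}\det(J_j+\varepsilon I)^{-1/2}\exp\{v'(J_j+\varepsilon I)^{-1}v/2\}.$$

By Lemma 6(a), the expectation therefore increases to $\gamma_{ik}(\varepsilon)$. Lemma 4(b) bounds $\sqrt{2\pi n}\,e^{nc(\beta)}e_n(\beta)$ by $\kappa(\alpha)+o(1)$, uniformly over the range of $\beta$ in (2.5). Letting $\varepsilon\to0$ proves (2.4).

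For rational $z$ and integer $N$, consider the closed set

$$\mathcal E_{z,N}=\{\beta:\ r_n(\delta,\beta)\le z\text{ for all }n\ge N\}.$$

A regular nonlattice point with $\limsup r_n(\delta,\alpha)<\Gamma(\alpha)$ lies in some $\mathcal E_{z,N}$ with $z<\Gamma(\alpha)$. By (2.4) it is not a density point of that set. Lebesgue's density theorem shows that such points form a null set. ∎

Our next result shows that the bound is attained. Let $W$ be any finite measure on $\mathcal A$ with a positive continuous density in each chart. Given compact sets $\mathcal A_n$, let $\delta^*$ and $\hat\delta$ select a class $j$ maximizing, respectively,

$$M_j=\pi_j\int_{\mathcal A_n}\tilde p_j(\beta)\,W(d\beta)\qquad\text{and}\qquad M_j=\pi_j\max_{\beta\in\mathcal A_n}\tilde p_j(\beta).$$

**Theorem 3.** Assume S, and let (2.1) be strict. There are compact sets $\mathcal A_n\uparrow\mathcal A$, equal to $\mathcal A$ if it is compact, with the following property. At every regular nonlattice point $\alpha$ at which $B$ is nonsingular for each hardest pair,

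$$\lim r_n(\delta^*,\alpha)=\Gamma(\alpha),\qquad\lim r_n(\hat\delta,\alpha)=\sum\kappa_{ik}\hat\gamma_{ik}\big/\kappa(\alpha),$$

where

$$\hat\gamma_{ik}=\frac{s(\det J_i)^{1/2}+(1-s)(\det J_k)^{1/2}}{(\det B)^{1/2}}.$$

**Proof.** Fix a metric on $\mathcal A$. Exhaust $\mathcal A$ by compact sets $\mathcal B_l$, each contained in the interior of the next, with $\mathcal B_l=\mathcal A$ in the compact case. Apply Lemma 7 to the set of pairs in $\mathcal B_l^2$ at distance at least $1/l$, obtaining constants $C_l,\omega_l$ valid for all $i\neq k$. Take $\mathcal A_n=\mathcal B_{l(n)}$, where $l(n)\uparrow\infty$ so slowly that $C_{l(n)}\le n$ and $\omega_{l(n)}\ge n^{-1/2}$ for large $n$.

Consider $\delta^*$ first. Fix $i$, and let $F$ be the measure with density $\tilde p_i(\alpha)$. Call events *negligible* if their $F$-measure is $o(n^{-1/2})$.

*Step 1: localization.* By Lemma 5(a), after adding a constant to $H$ we may assume that it bounds the first two derivatives of every $\log\tilde f_j$ on a fixed ball about $\alpha$. By Markov's inequality, $\{\sum_lH(x_l)>\Lambda n\}$ is negligible for a large constant $\Lambda$. Off this event, Taylor's formula gives

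$$\tilde p_i(\alpha+h/\sqrt n)+\tilde p_i(\alpha-h/\sqrt n)\ge2e^{-\Lambda/2}\tilde p_i(\alpha),\qquad|h|\le1.$$

Hence

$$M_i\ge C^{-1}n^{-d/2}\tilde p_i(\alpha). \tag{2.7}$$

Fix a small radius $\rho$ and a class $k\ne i$. By the choice of $\mathcal A_n$, the part of $M_k$ coming from outside the ball $|\beta-\alpha|<\rho$ is at most $Ce^{-\sqrt n}\tilde p_i(\alpha)$, off a negligible event. If $\{i,k\}$ is not hardest, Lemma 7 gives the same bound inside the ball, so $\{M_k\ge M_i\}$ is negligible.

*Step 2: truncation of $S_n$.* Let $\{i,k\}$ be hardest, so that $dF=e^{-sS_n}dQ$. We claim that

$$\lim_{K\to\infty}\limsup_{n\to\infty}\sqrt n\,F(M_k\ge M_i,\ |S_n|>K)=0. \tag{2.8}$$

The part with $S_n>K$ is covered by Lemma 2(a).

For the other part, note that $J_k-s\Sigma_k=(1-s)B$ is positive definite. Hence there is $\theta>s$ such that all eigenvalues of the covariance matrix of $J_k^{-1/2}U_k$ are below $1/\theta$. Choose $\varepsilon>0$ with $\theta_1=\theta(1-\varepsilon)/(1+\varepsilon)>s$. Put $Y=|J_k^{-1/2}V_{kn}|$, and take $\varepsilon_0$ from Lemma 3.

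By Lemma 5(b) and Chernoff's bound there are $\rho_1,\omega>0$ such that, outside an event of $Q$-probability $O(e^{-\omega n})$,

$$Y\le\varepsilon_0\sqrt n,\qquad J_{kn}(h)\ge J_k/(1+\varepsilon)\quad\text{for }|h|\le\rho_1\sqrt n. \tag{2.9}$$

Now choose $\rho\le\rho_1$ with $2\rho\Lambda<\omega$ and $\rho|\lambda_k|\le\varepsilon$, where $\lambda_k$ is as in Lemma 5.

Off the negligible events of Step 1, the part of $M_k$ inside the ball is at most $C\tilde p_i(\alpha)e^{S_n+\rho\Lambda n}$. By (2.7), $M_k\ge M_i$ then forces $S_n\ge-2\rho\Lambda n$ for large $n$. On this set $dF/dQ\le e^{2\rho\Lambda n}$, so the failure of (2.9) is negligible there.

When (2.9) holds, integration of (A.2) bounds the part of $M_k$ inside the ball by

$$Cn^{-d/2}\tilde p_i(\alpha)\exp\{S_n+\varepsilon|S_n|+(1+\varepsilon)Y^2/2\}.$$

Thus, off negligible events that do not depend on $l$, the conditions $M_k\ge M_i$ and $-l-1\le S_n\le-l<0$ imply

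$$\frac{1-\varepsilon}{1+\varepsilon}\,l-C\le\frac{Y^2}2,\qquad Y\le\varepsilon_0\sqrt n .$$

By Lemma 3, these restrictions on $(S_n,Y)$ define an event of $F$-measure at most $Cn^{-1/2}e^{-(\theta_1-s)l}$. Summation over integers $l\ge K-1$ proves (2.8).

*Step 3: the limit.* On $\{|S_n|\le K\}$, the measures $Q$, $F$ and the measure with density $\tilde p_k(\alpha)$ have bounded densities with respect to one another. So Step 1, also with $i$ and $k$ interchanged, removes the outer parts of both $M_k$ and $M_i$. Put

$$Z(v)=\tfrac12v_k'J_k^{-1}v_k-\tfrac12v_i'J_i^{-1}v_i,\qquad z_0=\log\frac{\pi_k}{\pi_i}+\frac12\log\frac{\det J_i}{\det J_k}.$$

Fix $K'$ and $\zeta>0$. Take $\rho$ small enough, and bound the inner parts of $M_i$ and $M_k$ above and below by Gaussian integrals, using Lemma 5(b). The density of $W$ at $\alpha$ cancels, and we find

$$|\log(M_k/M_i)-S_n-z_0-Z(V_n)|\le\zeta$$

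on $\{|S_n|\le K,|V_n|\le K'\}$, outside an event of $Q$-probability $o(n^{-1/2})$. By Lemma 2(b), $\limsup\sqrt n\,Q(|S_n|\le K,|V_n|>K')$ tends to zero as $K'\to\infty$.

Apply Lemma 2(b) and let $\zeta\to0$, $K'\to\infty$, $K\to\infty$ in turn. With (2.8) and Lemma 6(b), this gives

$$\sigma\sqrt{2\pi n}\,F(M_k\ge M_i)\to\int e^{-st}\Pr\{t+z_0+Z(V)\ge0\}\,dt=\frac{e^{sz_0}}s\left(\frac{\det J_k}{\det B}\right)^{1/2}. \tag{2.10}$$

The same argument gives the same limit for $\{M_k>M_i\}\cap\Omega_Q$. These last events are disjoint for different $k$ and are contained in $\{\delta^*\ne i\}$. That event is in turn contained in $\bigcup_{k\neq i}\{M_k\ge M_i\}$. Therefore

$$\pi_i\sqrt{2\pi n}\,F(\delta^*\ne i)\to\sum_{k:\,\{i,k\}\text{ hardest}}(1-s)\kappa_{ik}\gamma_{ik}.$$

Interchanging $i$ and $k$ replaces $s$ by $1-s$ and preserves $\kappa_{ik}$ and $\gamma_{ik}$. Summation over $i$ and Lemma 4(a) give the first assertion.

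For $\hat\delta$, replace integrals by maxima and delete the factors $n^{-d/2}$. Inequality (2.7) is then immediate, and Steps 1–3 hold with $z_0=\log(\pi_k/\pi_i)$. By (2.10), the ordered pair $(i,k)$ contributes $(1-s)\kappa_{ik}(\det J_k/\det B)^{1/2}$. This proves the second assertion. ∎

Our last theorem needs no lattice, strictness or nonsingularity assumption.

**Theorem 4.** Let $m=2$, assume S, and let $\mathcal A$ be connected. Put $L(x,\alpha)=\log[f_2(x,\alpha)/f_1(x,\alpha)]$ and fix $\alpha_0\in\mathcal A$. If an efficient procedure exists, then for some positive function $\xi$,

$$L(\cdot,\alpha)=\xi(\alpha)L(\cdot,\alpha_0)\quad\mu\text{-a.e., for every }\alpha. \tag{2.11}$$

If $\pi_1=\pi_2$, an efficient procedure exists if and only if (2.11) holds, and if and only if one rule is Bayes for all $\alpha$.

**Proof.** Suppose that an efficient procedure exists, so that (2.1) holds. By Theorem 2 and Lemma 5(c), $U_1=U_2$ at almost every nonlattice point. This says that the gradient $\dot L$ in $\alpha$ is almost surely an affine function of $L$.

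The same is true at almost every lattice point. These points form an $F_\sigma$ set, because they are the points at which $|\int e^{\mathrm iyL}dP_1^\alpha|=1$ for some $y>0$. For a triple $(x,y,z)$ of observations put

$$g=L(x,\cdot)-L(z,\cdot),\qquad \bar g=L(y,\cdot)-L(z,\cdot).$$

At a lattice point, almost every triple satisfies a relation $ug=v\bar g$ with integers $u,v$ not both zero. The gradient of a continuously differentiable function vanishes almost everywhere on its zero set. So, for a fixed triple, $\bar g\dot g=g\dot{\bar g}$ at almost every $\alpha$ where such a relation holds. By Fubini's theorem, at almost every lattice point this identity holds for almost every triple. Fixing $y,z$ with $\bar g\ne0$ shows that $\dot L$ is affine in $L$.

Since $E_QL=0$, and $E_Q\dot L=0$ by Lemma 5(a), we obtain $\dot L=\lambda(\alpha)L$ for almost every $\alpha$. Here $\lambda=E_Q(L\dot L)/E_QL^2$ is continuous in $\alpha$. Using a countable dense set of such $\alpha$ and continuity, we see that the equation holds for all $\alpha$ and all $x$ outside one null set. Integrating this linear equation along paths proves (2.11).

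For equal priors, (2.11) implies that the rule based on the sign of $\sum_jL(x_j,\alpha_0)$ is Bayes for every $\alpha$. A rule that is Bayes for every $\alpha$ has $r_n=1$. ∎

## 3. DISCUSSION

For finite $\mathcal A$, condition (2.1) guarantees more than was originally claimed for it: ignorance of $\alpha$ costs at most a constant factor. When the condition is strict, the relative cost is exponentially small. A nontrivial constant can thus arise only from contacts between different nuisance values. In the nonlattice case the best procedure chooses one threshold $t_Q$ for each contact distribution, and Theorem 1(c) shows how to choose them.

For a continuous parameter, strictness no longer removes the cost. Values of $\alpha$ at distance of order $n^{-1/2}$ compete for the same samples, and $\Gamma(\alpha)$ measures the result. The cost is absent only if the two residual scores agree. For two classes, Theorem 4 turns this local requirement into a global restriction on the likelihood ratio.

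Rukhin's modified Bayes and modified maximum likelihood rules have the same exponent, but Theorem 3 separates them. The constant $\gamma_{ik}$ contains a weighted geometric mean of $(\det J_i)^{1/2}$ and $(\det J_k)^{1/2}$, while $\hat\gamma_{ik}$ contains their weighted arithmetic mean. Under the conditions of that theorem, $\hat\delta$ is strictly worse unless these determinants agree for every hardest pair. The limit for $\delta^*$ does not depend on $W$.

The convergence in Theorem 3 is pointwise. We have not determined the exact constant in general at lattice points, at nonregular points, or for smooth models with contacts between distinct nuisance values.

## 4. EXAMPLES

The priors are equal in all the examples.

1. Let the observations be normal with unit variance. The class means are $-1,1$ for $\alpha=1$, and $\theta,\theta+1$ for $\alpha=2$, where $\theta>0$. Then $c(1)=1/2$ and $c(2)=1/8$, and (2.1) holds if and only if $\theta\ge5/2$.

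   For $\theta>5/2$, which includes the case $\theta=3$ of Table 1 in Rukhin (1983), $R_n\to1$. At $\theta=5/2$ there is an additional contact, with $Q=N(2,1)$. After the other two thresholds are set to their optimal value zero, the ratios $G_\alpha/\kappa(\alpha)$ are $1+e^{-t}/2$ and $1+e^{t/2}/2$. Hence $R_n\to3/2$.

2. Let $P_j^\alpha=N(u_j\alpha,I)$ in $\mathbb R^{d+1}$, where $\alpha$ is an unknown unit vector, $d\geq 1$, and $0<u_1<u_2$. Condition (2.1) is strict. With $\bar u=(u_1+u_2)/2$ we have $s=1/2$, $B=u_1u_2I$ and $J_j=u_j\bar uI$. Thus

   $$\Gamma=\left(\frac{\bar u}{\sqrt{u_1u_2}}\right)^{d/2},\qquad\hat\gamma_{12}=\frac12\left[\left(\frac{\bar u}{u_1}\right)^{d/2}+\left(\frac{\bar u}{u_2}\right)^{d/2}\right].$$

   If instead $u_1=0$, the rule comparing $|\bar x|$ with $u_2/2$ is adaptive, but $B=J_1=0$ and $\Gamma=\infty$. By Theorem 2, every procedure has an unbounded ratio at almost every $\alpha$. So Theorem 1(a) does not extend to compact smooth nuisance sets.

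3. Let $f_j(x,\alpha)=\exp\{-\phi_j(x-\alpha)\}$, $j=1,2$, on the real line. Assume that $\phi_1\ne\phi_2$ are even and twice continuously differentiable, with $0<\phi_j''\le C$. This includes the choice between normal and logistic errors with unknown location.

   Condition (2.1) is strict, because the overlap integral of two even functions strictly decreasing in $|x|$ is largest exactly at zero shift. The function $L$ is continuous and nonconstant, hence nonlattice. At $\alpha=0$ it is even, so $U_j=\phi_j'$. By Lemma 5(a) and Theorem 3, $\delta^*$ attains

   $$\Gamma=\frac{(E_Q\phi_1'')^{s/2}(E_Q\phi_2'')^{(1-s)/2}}{(E_Q\phi_1'\phi_2')^{1/2}}>1.$$

   For normal errors with variances $\sigma_1^2,\sigma_2^2$, put $\tau^{-2}=(1-s)\sigma_1^{-2}+s\sigma_2^{-2}$. Then $\Gamma=\sigma_1^{1-s}\sigma_2^s/\tau=e^c$. Asymptotically, the unknown mean costs exactly one observation.

## APPENDIX

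This Appendix contains the seven lemmas used in Section 2.

**Lemma 1.** Assume (2.1). Let $\mathcal U$ be the set of states occurring in contacts with a given distribution $Q$, and put $g_u=\log(\tilde f_u/q)$ for $u\in\mathcal U$. Exactly two classes occur in $\mathcal U$. If $u,v\in\mathcal U$ have different classes, they form a contact with distribution $Q$, and $g_v$ is a negative multiple of $g_u$.

**Proof.** By (2.2), each $g_u$ is nonconstant and has $Q$-mean zero. Let $u,v$ have different classes. Jensen's inequality gives $E_Qe^{(1-s)g_u+sg_v}\ge1$ for all $s$, and (2.1) forces equality for some $s$. For this $s$ we have $(1-s)g_u+sg_v=0$ almost surely, so $0<s<1$. This proves the last assertion. A third class is impossible, since three nonzero functions cannot be pairwise negative multiples of one another. ∎

Given finitely many distinct distributions $Q$, there are disjoint events $\Omega_Q$ with $Q(\Omega_Q^c)=O(e^{-\omega n})$. To construct them, require the sample frequencies of finitely many separating sets to be close to their $Q$-probabilities. For nonnegative integrable functions $M_1,\dots,M_m$, any rule $\delta$, and any assignment of classes $i(Q)\neq k(Q)$,

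$$\sum_j\int_{\{\delta\ne j\}}M_j\,d\mu^n\ge\sum_Q\int_{\Omega_Q}\min\{M_{i(Q)},M_{k(Q)}\}\,d\mu^n. \tag{A.1}$$

Indeed, $\delta$ always differs from at least one of the two classes. Randomized rules are covered by averaging over the randomization.

The next lemma is a variant of the local limit theorem of Stone (1965). Its proof follows the Fourier method in Breiman (1968).

**Lemma 2.** For each $n$ let $(L_{nj},U_{nj})$, $j\le n$, be independent identically distributed vectors with mean zero and with third absolute moments bounded in $n$. Suppose that their law converges to that of $(L,U)$, where $L$ is real, $\sigma^2=EL^2>0$ and $ELU=0$. Put $S_n=\sum_jL_{nj}$ and $V_n=n^{-1/2}\sum_jU_{nj}$, and let $V$ be centered normal with the covariance of $U$.

(a) We have $\sup_t\Pr(t\le S_n\le t+1)=O(n^{-1/2})$. There is $h_0$ such that, for each fixed $t$, $\Pr(t\le S_n\le t+h_0)\ge n^{-1/2}$ for large $n$.

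(b) Let $L$ be nonlattice. Let $g$ be a Borel function with $|g(t,v)|\le C/(1+t^2)$, continuous almost everywhere for the product of Lebesgue measure and the law of $V$. Then

$$\sigma\sqrt{2\pi n}\,Eg(S_n,V_n)\to\int Eg(t,V)\,dt.$$

**Proof.** Part (a) follows from the Berry–Esseen inequality, with $h_0$ large.

For (b) put $\chi(t)=t^{-2}\sin^2t+(t+\pi/2)^{-2}\cos^2t$. This function is integrable and is at least $(|t|+\pi/2)^{-2}$. For real $z$ we can write $\chi(t)e^{\mathrm izt}=\int\psi(y)e^{\mathrm iyt}dy$, with $\psi$ continuous and compactly supported. If $\phi_n$ is the characteristic function of $(L_{n1},U_{n1})$, then

$$\sqrt n\,E\,\chi(S_n)e^{\mathrm izS_n+\mathrm i\xi'V_n}=\sqrt n\int\psi(y)\,\phi_n(y,\xi/\sqrt n)^n\,dy.$$

For small $y_0$, Taylor's formula bounds $|\phi_n(y,\xi/\sqrt n)|^n$ by $Ce^{-n\sigma^2y^2/4}$ on $|y|\le y_0$. On the rest of the support of $\psi$ this power is exponentially small, since $\phi_n$ converges locally uniformly and $L$ is nonlattice. After the substitution $y\mapsto y/\sqrt n$, dominated convergence gives the limit $\psi(0)\sqrt{2\pi}\,\sigma^{-1}Ee^{\mathrm i\xi'V}$.

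Now $2\pi\psi(0)=\int\chi(t)e^{\mathrm izt}dt$. By Lévy's continuity theorem, the finite measures $\sigma\sqrt{2\pi n}\,\chi(t)\Pr(S_n\in dt,V_n\in dv)$ converge weakly to $\chi(t)\,dt\,\Pr(V\in dv)$. Apply this to the bounded function $g/\chi$. ∎

**Lemma 3.** In Lemma 2 let the law of $(L_{nj},U_{nj})$ be that of $(L,U)$, with exponential moments near zero. Suppose that all eigenvalues of the covariance matrix of $U$ are below $1/\theta$. Then there are $C,\varepsilon_0>0$ such that, for all $t$ and $0\le y\le\varepsilon_0\sqrt n$,

$$\Pr(t\le S_n\le t+1,\ |V_n|\ge y)\le Cn^{-1/2}e^{-\theta y^2/2}.$$

**Proof.** Choose $\zeta<1$ such that the eigenvalues are below $\zeta^2/\theta$. There is a finite set of unit vectors $u$ such that $|v|\ge y$ implies $u'v\ge\zeta y$ for one of them. Put $z=\theta yu/(\zeta\sqrt n)$. For small $\varepsilon_0$,

$$n\log Ee^{z'U}\le n\zeta^2|z|^2/(2\theta)=\theta y^2/2.$$

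Let $\Pr_z$ be the law tilted by $e^{z'U}$. Then

$$\Pr(t\le S_n\le t+1,\ u'V_n\ge\zeta y)\le e^{-\theta y^2/2}\,{\Pr}_z(t\le S_n\le t+1).$$

For small $|z|$, the variance of $L$ under $\Pr_z$ is bounded below and its third absolute moment is bounded above. The Berry–Esseen inequality bounds the last probability by $Cn^{-1/2}$. Sum over $u$. ∎

**Lemma 4.** (a) For every $\alpha$, with the sum taken over hardest pairs,

$$e^{nc(\alpha)}e_n(\alpha)=\sum E_Q\min\{\pi_ie^{-sS_n},\pi_ke^{(1-s)S_n}\}+O(e^{-\omega n}).$$

This is of exact order $n^{-1/2}$. At a nonlattice point it is asymptotic to $\kappa(\alpha)/\sqrt{2\pi n}$.

(b) Under S, if $\alpha$ is regular and nonlattice and $\beta_n\to\alpha$, then

$$\limsup\sqrt{2\pi n}\,e^{nc(\beta_n)}e_n(\beta_n)\le\kappa(\alpha).$$

**Proof.** The Bayes error satisfies

$$e^{nc(\beta)}e_n(\beta)\le\sum_{i<k}\int\min\{\pi_i\tilde p_i(\beta),\pi_k\tilde p_k(\beta)\}\,d\mu^n.$$

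A pair that is not hardest contributes at most $e^{nD_{ik}(\beta,\beta)}$. This gives the upper bound in (a). The lower bound follows from (A.1), since Lemma 1, applied to the nuisance set $\{\alpha\}$, shows that the hardest pairs have distinct contact distributions. The remaining claims in (a) follow from Lemma 2 and (2.6).

In (b) the hardest pairs at $\beta_n$ are eventually those at $\alpha$, and the other pairs contribute exponentially small terms. For a hardest pair, the minimizers $s_n$ converge to $s$. By Scheffé's theorem, the law of $L$ under the contact distribution at $\beta_n$ converges to its law at $\alpha$. Third moments are bounded, since $|L|^3q\le C(\tilde f_i+\tilde f_k)$. Finally, $\min\{\pi_ie^{-s_nt},\pi_ke^{(1-s_n)t}\}$ converges uniformly even after multiplication by $1+t^2$. Lemma 2(b) and (2.6) complete the proof. ∎

**Lemma 5.** Assume S and (2.1). Let $\{i,k\}$ be hardest at the regular point $\alpha$, and put $\ell_j=\log\tilde f_j$ for $j=i,k$.

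(a) The function $c$ is twice continuously differentiable near $\alpha$. At $\alpha$ we have $\dot\ell_j=U_j+\lambda_jL$ for constant vectors $\lambda_j$, and $E_Q\ddot\ell_j=-J_j$. The matrix $B$ is symmetric and nonnegative definite.

(b) There are symmetric random matrices $J_{jn}(h)$ with

$$\log\frac{\tilde p_j(\alpha+h/\sqrt n)}{\tilde p_j(\alpha)}=h'V_{jn}+\frac{S_n}{\sqrt n}\,h'\lambda_j-\frac12h'J_{jn}(h)h. \tag{A.2}$$

For each $\varepsilon>0$ there is $\rho>0$ such that $\sup_{|h|\le\rho\sqrt n}\|J_{jn}(h)-J_j\|\le\varepsilon$ outside an event of exponentially small $Q$-probability.

(c) The limit $\gamma_{ik}$ exists in $[1,\infty]$ and does not depend on the chart. It equals one if and only if $U_i=U_k$ almost surely.

**Proof.** (a) The function $\log\int f_i^{1-s}(x,\beta)f_k^s(x,\beta^*)\,d\mu$ is twice continuously differentiable in $(s,\beta,\beta^*)$ near $(s,\alpha,\alpha)$. Indeed, the derivatives of the integrand are dominated there by $Ce^{\eta H}[f_i(x,\alpha)+f_k(x,\alpha)]$. Its second derivative in $s$ is positive. By the implicit function theorem its minimizer in $s$ is $C^1$, and so its minimum is $C^2$. Regularity shows that $c$ is $C^2$. The same argument then applies to $D_{ik}$.

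By (2.1), all diagonal points near $(\alpha,\alpha)$ maximize $D_{ik}$. Hence the gradient $((1-s)E_Q\dot\ell_i,\ sE_Q\dot\ell_k)$ vanishes, which gives the formula for $\dot\ell_j$. Moreover, the Hessian is nonpositive definite and annihilates every vector $(u,u)$.

Write $\bar J_j=-E_Q\ddot\ell_j$. The second derivative of $\log\int\tilde f_i^{1-s}\tilde f_k^s\,d\mu$ in the direction $(y,u,v)$ is

$$\operatorname{Var}_Q\big(yL+(1-s)u'\dot\ell_i+sv'\dot\ell_k\big)-(1-s)u'\bar J_iu-sv'\bar J_kv.$$

Minimizing over $y$ gives the Hessian of $D_{ik}$:

$$\begin{pmatrix}(1-s)^2\Sigma_i-(1-s)\bar J_i&s(1-s)B\\ s(1-s)B'&s^2\Sigma_k-s\bar J_k\end{pmatrix}.$$

Since it annihilates $(u,u)$, we get $\bar J_i=(1-s)\Sigma_i+sB$. Thus $B$ is symmetric, and $\bar J_j=J_j$ for both $j$. The upper left block equals $-s(1-s)B$, so $B\ge0$.

(b) Formula (A.2) is Taylor's formula. The matrix $J_{jn}(h)$ is an average of $-n^{-1}\sum_l\ddot\ell_j(x_l,\beta)$ over $\beta$ on a segment. The function $\sup_{|\beta-\alpha|\le\rho}\|\ddot\ell_j(x,\beta)-\ddot\ell_j(x,\alpha)\|$ is bounded by $2H+C$, so its $Q$-mean tends to zero with $\rho$. Since $q\le\tilde f_i+\tilde f_k$, the function $H$ has an exponential moment under $Q$. Apply Chernoff's bound to the sample means of this supremum and of $\ddot\ell_j(\cdot,\alpha)$.

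(c) We have $\ker J_j=\ker\Sigma_j\subset\ker B$. Comparing powers of $\varepsilon$ shows that $\gamma_{ik}=\infty$ unless the three kernels coincide, as they do when $U_i=U_k$. If they coincide, $\gamma_{ik}$ is the determinant ratio on their orthogonal complement. This ratio is invariant under linear changes of coordinates, so we may take $B=I$.

Nonnegativity of the joint covariance matrix then gives $\Sigma_k\ge\Sigma_i^{-1}$. If $y_l$ are the eigenvalues of $\Sigma_i$,

$$\gamma_{ik}^2\ge\prod_l\big((1-s)y_l+s\big)^s\big(s/y_l+1-s\big)^{1-s}=\prod_l\frac{(1-s)y_l+s}{y_l^{1-s}}\ge1.$$

Equality holds throughout exactly when $\Sigma_i=\Sigma_k=B$, that is, when $U_i=U_k$. ∎

**Lemma 6.** Under the assumptions of Lemma 5, the following hold.

(a) For $\varepsilon>0$,

$$E\exp\Big\{\tfrac{1-s}2V_i'(J_i+\varepsilon I)^{-1}V_i+\tfrac s2V_k'(J_k+\varepsilon I)^{-1}V_k\Big\}=\left[\frac{\det(J_i+\varepsilon I)\det(J_k+\varepsilon I)}{\varepsilon^d\det(B+\varepsilon I)}\right]^{1/2}.$$

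(b) If $B$ is nonsingular, then $Ee^{sZ(V)}=(\det J_k/\det B)^{1/2}$, with $Z$ as in the proof of Theorem 3.

**Proof.** Let $\Sigma$ be the covariance matrix of $V$. For symmetric $\Delta$ we have $Ee^{V'\Delta V/2}=\det(I-\Sigma\Delta)^{-1/2}$ whenever the expectation is finite.

In (a), $\Delta$ is positive definite and

$$\Delta^{-1}-\Sigma=\begin{pmatrix}(sB+\varepsilon I)/(1-s)&-B\\-B&((1-s)B+\varepsilon I)/s\end{pmatrix}.$$

Diagonalizing $B$ shows that this matrix is positive definite, so the expectation is finite. It also shows that its determinant is $\varepsilon^d\det(B+\varepsilon I)/[s(1-s)]^d$. Multiplication by $\det\Delta$ proves (a).

In (b), the expectation is finite because $J_k-s\Sigma_k$ is positive definite. With $\Delta=s\operatorname{diag}(-J_i^{-1},J_k^{-1})$,

$$\det(I-\Sigma\Delta)\det J_i\det J_k=\det\begin{pmatrix}\Sigma_i+sB&-sB\\ sB&(1-s)B\end{pmatrix}=\det B\,\det J_i,$$

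by the Schur complement formula. ∎

**Lemma 7.** Assume S, and let $D_{ik}<0$ on a compact set $\mathcal C\subset\mathcal A^2$. There are $C,\omega>0$ such that, for all $\alpha$ and $n$,

$$e^{nc(\alpha)}P_i^\alpha\Big\{\sup_{\beta:\,(\alpha,\beta)\in\mathcal C}\tilde p_k(\beta)\ge e^{-\omega n}\tilde p_i(\alpha)\Big\}\le Ce^{-\omega n}.$$

**Proof.** By dominated convergence, each point of $\mathcal C$ has a neighborhood $O\times O^*$ and an $s\in(0,1)$ such that

$$\int\Big(\sup_{O}\tilde f_i\Big)^{1-s}\Big(\sup_{O^*}\tilde f_k\Big)^s\,d\mu<1.$$

Choose a finite subcover, and let $e^{-2\omega}$ be the largest of the corresponding integrals. For $\alpha\in O$, Markov's inequality with exponent $s$ bounds the contribution of $O^*$ by $e^{s\omega n-2\omega n}\le e^{-\omega n}$. Sum over the subcover. ∎
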